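\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\opnorm}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\Ou}[1]{\mathcal{O}(\|u\|^{#1})}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dd}{\,\mathrm{d}}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Exact Hypergradients at Inexact Roots:\\ A Classification of Efficient Reparameterizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In bilevel optimization, the gradient of the outer objective is usually estimated by evaluating the Implicit Function Theorem (IFT) formula at an approximate root of the inner problem.
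The resulting error is linear in the inner error.
Ye, Peyr\'e, Cremers and Ablin showed that a change of the inner variable can make it quadratic when the outer function is affine, and left open the existence of such super-efficient reparameterizations in general.
We settle this question in every dimension and at every order.
An error of order $p$ is attainable if and only if the Taylor polynomials of degree $p-1$ of the outer function at the roots, constants removed, are all equivalent under changes of coordinates.
In particular, a super-efficient reparameterization exists if and only if the gradient of the outer function in the inner variable vanishes at none of the roots or at all of them.
In the first case, the error can be made identically zero near the roots.
We also give explicit changes of variable of any order that do not involve the roots, and we show that, in the same case, every preconditioned formula is a localized reparameterization.
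\end{abstract}

\section{Introduction}

Many learning tasks minimize a criterion that depends on the solution of a second problem.
This is the case for hyperparameter selection \citep{pedregosa}, meta-learning \citep{franceschi} and equilibrium models \citep{bai}.
Since the second problem is never solved exactly, the gradient of the criterion carries an error, and this error depends on the coordinates in which the second problem is written.
In this paper, we determine how small a choice of coordinates can make it.

\paragraph{Bilevel Program.}
Let $Y\subset\R^{d_y}$ be nonempty, open and convex, for instance $Y=\R^{d_y}$. We consider
\begin{equation}
 \min_{y\in Y}\ h(y)\coloneqq g(x^\star(y),y)\quad\text{where}\quad F(x^\star(y),y)=0 .
\end{equation}
The outer function $g:\R^{d_x}\times Y\to\R$ and the inner map $F:\R^{d_x}\times Y\to\R^{d_x}$ are smooth, which always means $C^\infty$.
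Subscripts $1$ and $2$ denote derivatives in the first and second variable.
Our only standing assumption is that $x^\star$ is a smooth branch of roots along which $F_1$ is invertible.
The map $F$ may be the gradient of an inner function $f$, but it need not be.

\paragraph{IFT Formula.}
The hypergradient is $\nabla h(y)=\Omega(x^\star(y),y)$, where
\begin{equation}\label{eq:ift}
 \Omega\coloneqq g_2-F_2^\top\lambda,\qquad \lambda\coloneqq F_1^{-\top}g_1 .
\end{equation}
The vector $\lambda$ is the adjoint variable.
At an approximate root $x$, the error of $\Omega$ is in general proportional to the inner error $u\coloneqq x-x^\star(y)$.
Following \citet{ablin} and \citet{ye}, a formula whose error is $\Ou{2}$ is called \emph{super-efficient}.

\paragraph{Reparameterization.}
A reparameterization is a smooth map $x=\phi(z,y)$ such that each $\phi(\cdot,y)$ is a diffeomorphism of $\R^{d_x}$.
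We write $Z(\cdot,y)$ for its inverse.
It turns $(g,F)$ into
\begin{equation}\label{eq:tilde}
 \tilde g(z,y)\coloneqq g(\phi(z,y),y),\qquad
 \tilde F(z,y)\coloneqq\phi_1(z,y)^\top F(\phi(z,y),y).
\end{equation}
The estimator $\Omega^\phi(x,y)$ of \citet{ye} is formula~\eqref{eq:ift} for $(\tilde g,\tilde F)$, evaluated at $z=Z(x,y)$.
These authors obtain super efficiency locally for scalar problems (their Prop.~8), and in any dimension with a map that is rebuilt at each evaluation point (their Prop.~11).
Both results require $g$ to be affine in $x$.
They reduce the general case to a nonlinear partial differential equation in $\phi$, and leave the existence and the computation of its solutions as an open problem.

\paragraph{Contributions and Paper Organization.}
We solve this problem, together with its analogue at every order.
\begin{itemize}
\item Sec.~\ref{sec:error} gives an identity for the error of $\Omega^\phi$. It shows that the differential equation for super efficiency has an explicit first integral.
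\item Sec.~\ref{sec:main} contains the main result, Thm.~\ref{thm:main}, which is a necessary and sufficient condition for an error $\Ou{p}$ and for a zero error.
If $g_1(x^\star(y),y)\neq0$ for all $y$, one fixed $\phi$ makes the error zero near the roots (Prop.~\ref{prop:cases}).
If $g$ is affine and $f$ is strongly convex, the error can be made zero at every $x\in\R^{d_x}$ (Prop.~\ref{prop:global}).
We then construct maps of any order without using $x^\star$.
\item Sec.~\ref{sec:comparison} identifies the only situation in which preconditioning can achieve more than localized reparameterization.
\item Sec.~\ref{sec:examples} applies the results to ridge and logistic regression.
\end{itemize}

\paragraph{Related Work.}
Linear error bounds for the IFT formula are proved by \citet{pedregosa}, \citet{ghadimi}, \citet{blondel} and \citet{ehrhardt}.
\citet{ablin} obtain quadratic bounds when $g=f$.
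For general $g$, a Newton step before the IFT formula gives a quadratic error \citep[Prop.~5]{ye}, and \citet{dong} build bilevel algorithms on inexact versions of this step.
\citet{elkhoury} obtain a second-order bias for conditional-moment problems by adding a correction to the estimator.
Corrections weighted by an adjoint variable are classical in numerical analysis \citep{pierce}.
These methods move the evaluation point or add a term, and do not address what a change of variable can do.
On that question we know of no result beyond those of \citet{ye}.

Implicit differentiation can be applied to any equation that defines $x^\star$, a freedom discussed by \citet{blondel} and \citet{bolte}.
Our key step is to prove that every such equation with an invertible Jacobian comes from a change of variable.
The other tools are classical.
They are the radial integral from the Poincar\'e lemma and the straightening of vector fields \citep{lee}, the equivalence of function germs \citep{arnold}, the square-root proof of the Morse lemma \citep{palais}, and the expansion in powers of the residual of \citet{schroder}.

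\paragraph{Notation.}
Derivatives of scalar functions are column vectors, and derivatives of vector functions are Jacobian matrices.
Further conventions are listed in Table~\ref{tab:notation}.

\begin{table}[h!]
\centering
\begin{tabular}{|c|l|}
\hline
Symbol & Meaning\\ \hline
$\Gamma$ & the set of roots $\{(x^\star(y),y):y\in Y\}$\\
near $\Gamma$ & on some open neighborhood of $\Gamma$ in $\R^{d_x}\times Y$\\
$v^\star(y)$ & $v(x^\star(y),y)$, for instance $g_1^\star(y)=g_1(x^\star(y),y)$\\
$\partial v^\star$ & Jacobian of $y\mapsto v^\star(y)$\\
$\Ou{p}$ & a bound that holds for each $y\in Y$ as $u\to0$\\ \hline
\end{tabular}
\caption{Notation}\label{tab:notation}
\end{table}

\section{Error Analysis and Order of Efficiency}\label{sec:error}

We begin by placing super efficiency in a scale of orders.

\begin{definition}[Order and exactness]
A smooth formula $\tilde\Omega$ defined near $\Gamma$ has \emph{order} $p$ if $\tilde\Omega(x,y)-\nabla h(y)=\Ou{p}$.
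It is \emph{exact} if $\tilde\Omega(x,y)=\nabla h(y)$ near $\Gamma$.
A reparameterization $\phi$ has order $p$, or is exact, if $\Omega^\phi$ is so.
\end{definition}

Order $1$ is consistency.
Order $2$ is super efficiency at every $y$, that is, the vanishing on $Y$ of the efficiency constant $C_y(\tilde\Omega)\coloneqq\opnorm{\tilde\Omega_1^\star(y)}$ of a consistent formula.

\begin{definition}[Charts and residuals]
A \emph{chart} is a smooth $\R^{d_x}$-valued map $Z$, defined near $\Gamma$, such that $Z_1^\star(y)$ is invertible for all $y$.
A \emph{residual} is a chart $W$ that vanishes on $\Gamma$.
Its IFT formula is
\[
 \Omega[W]\coloneqq g_2-W_2^\top W_1^{-\top}g_1 .
\]
\end{definition}

Thus $F$ is a residual and $\Omega=\Omega[F]$.
By a cutoff argument (Lemma~\ref{lem:extension} in the appendix), every chart agrees near $\Gamma$ with the inverse of a reparameterization.
It is therefore enough to construct charts.

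\begin{proposition}[Residual form]\label{prop:residual}
Let $\phi$ be a reparameterization with inverse $Z$. Then $W\coloneqq Z_1^{-\top}F$ is a residual, and $\Omega^\phi=\Omega[W]$ wherever either side is defined.
\end{proposition}
\begin{proof}
Since $F^\star=0$, we have $W^\star=0$, and $W_1^\star=(Z_1^\star)^{-\top}F_1^\star$ is invertible.
By Eq.~\eqref{eq:tilde}, $W=\tilde F(Z,y)$ and $g=\tilde g(Z,y)$. Hence
\[
 W_1=\tilde F_1Z_1,\quad W_2=\tilde F_1Z_2+\tilde F_2,\quad
 g_1=Z_1^\top\tilde g_1,\quad g_2=Z_2^\top\tilde g_1+\tilde g_2 .
\]
It follows that $W_1^{-\top}g_1=\tilde F_1^{-\top}\tilde g_1$.
The two terms $Z_2^\top\tilde g_1$ in $\Omega[W]$ cancel, which leaves $\tilde g_2-\tilde F_2^\top\tilde F_1^{-\top}\tilde g_1$.
\end{proof}

The error takes a simple form once the outer function is expressed in terms of the residual.

\begin{proposition}[Error identity]\label{prop:identity}
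Let $W$ be a residual, and define the smooth function $G$ near $\{0\}\times Y$ by $g(x,y)-h(y)=G(W(x,y),y)$. Then, near $\Gamma$,
\begin{equation}\label{eq:identity}
 \Omega[W](x,y)-\nabla h(y)=G_2(W(x,y),y).
\end{equation}
The formula $\Omega[W]$ has order $p$ if and only if there is a smooth function $K$, independent of $y$, such that
\begin{equation}\label{eq:criterion}
 g(x,y)-h(y)=K(W(x,y))+\Ou{p}.
\end{equation}
It is exact if and only if Eq.~\eqref{eq:criterion} holds near $\Gamma$ with no remainder, for some such $K$.
\end{proposition}
\begin{proof}
The chain rule gives $g_1=W_1^\top G_1$ and $g_2=\nabla h+W_2^\top G_1+G_2$, which proves Eq.~\eqref{eq:identity}.

For fixed $y$, the norms $\norm{W}$ and $\norm{u}$ are comparable as $u\to0$.
So order $p$ means that $\partial_y\partial_w^\alpha G(0,y)=0$ for all $y$ and all multi-indices with $|\alpha|<p$.
Since $Y$ is connected, this says that the Taylor polynomial of degree $p-1$ of $G(\cdot,y)$ at $0$ does not depend on $y$.
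This is Eq.~\eqref{eq:criterion}.

Exactness means that $G_2=0$ on an open neighborhood $\mathcal U$ of $\{0\}\times Y$.
Fix $y_0\in Y$.
The points $(w,y)$ with $\{w\}\times[y_0,y]\subset\mathcal U$ form another such neighborhood, on which $G(w,y)=G(w,y_0)$.
Conversely, $G(w,y)=K(w)$ gives $G_2=0$.
\end{proof}

\paragraph{The Equation for Super Efficiency.}
At first order, Eq.~\eqref{eq:identity} gives the efficiency constant of any reparameterization.

\begin{proposition}[First integral]\label{prop:constant}
For every reparameterization $\phi$ with inverse $Z$,
\[
 C_y(\Omega^\phi)=\bigl\|[\partial(Z_1^\star\lambda^\star)]^\top(Z_1^\star)^{-\top}F_1^\star\bigr\|_{\mathrm{op}} .
\]
In particular, $\phi$ is super-efficient if and only if the vector $Z_1^\star(y)\lambda^\star(y)$ does not depend on $y$.
\end{proposition}
\begin{proof}
The Jacobian in $x$ of Eq.~\eqref{eq:identity} on $\Gamma$ is $[\partial_yG_1(0,y)]^\top W_1^\star$.
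Here $W_1^\star=(Z_1^\star)^{-\top}F_1^\star$ and $G_1(0,y)=(W_1^\star)^{-\top}g_1^\star=Z_1^\star\lambda^\star$.
\end{proof}

In dimension one, the condition says that $\lambda/\phi_1$ is constant along the roots.
Taking its logarithmic derivative, with $F$ and $g$ affine in $x$, recovers the differential equation of \citet[Prop.~7]{ye}.

\section{Efficient Reparameterizations}\label{sec:main}

Prop.~\ref{prop:identity} tells us which residuals are desirable.
It remains to decide which residuals a change of variable can produce.

\subsection{Prescribing the Residual}

Given $W$, we must solve the first-order system $Z_1^\top W=F$ for $Z$.
Its coefficients vanish on $\Gamma$, which is where $Z$ has to be smooth and invertible.
This singularity turns out to create no obstruction.

\begin{proposition}[Every residual is attained]\label{prop:attained}
For every residual $W$, there is a reparameterization whose inverse satisfies $Z_1^{-\top}F=W$ near $\Gamma$.
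For each $y$, the map $Z(\cdot,y)$ is unique near $x^\star(y)$ up to an additive constant.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:extension}, we may assume that each $W(\cdot,y)$ is a diffeomorphism of $\R^{d_x}$, with inverse $\chi(\cdot,y)$.
We omit $y$ from the notation and set
\begin{equation}\label{eq:solution}
 E(w)\coloneqq\chi_1(w)^\top F(\chi(w)),\qquad
 \bar E(w)\coloneqq\int_0^1E(tw)\frac{\mathrm dt}{t},\qquad
 q(w)\coloneqq w^\top\bar E(w),\qquad
 S\coloneqq q_1-E .
\end{equation}
Since $E(0)=0$, we have $\bar E(w)=\int_0^1\!\int_0^1E_1(stw)w\dd s\dd t$.
All four maps are therefore smooth in $(w,y)$.

We first show that $S_1^\top w=E$.
We have $\bar E_1(w)w=\int_0^1E_1(tw)w\dd t=E(w)$.
Together with $q_1=\bar E+\bar E_1^\top w$, this gives $w^\top q_1=q+w^\top E$, that is, $w^\top S=q$.
Taking gradients yields $S+S_1^\top w=q_1=S+E$, as claimed.

Next, $q(w)=w^\top E_1(0)w+\mathcal O(\norm{w}^3)$, so that
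\[
 S_1(0)=E_1(0)+E_1(0)^\top-E_1(0)=E_1(0)^\top .
\]
This matrix is invertible, because $E_1(0)=\chi_1(0)^\top F_1^\star\chi_1(0)$.
Hence $Z\coloneqq S\circ W$ is a chart, and
\[
 Z_1^\top W=W_1^\top S_1(W)^\top W=W_1^\top E(W)=F .
\]
Lemma~\ref{lem:extension} turns this chart into the inverse of a reparameterization.

Finally, let $\Delta$ be the difference of two solutions, written in the variable $w$. Then $\Delta_1^\top w=0$ on a ball around $0$.
Thus $\Delta$ is the gradient of $w^\top\Delta$, and $\Delta_1$ is symmetric.
It follows that $\Delta_1w=0$, so $\Delta$ is constant along rays and equals $\Delta(0)$.
\end{proof}

\subsection{Classification}

Define the centered outer function at the root by
\[
 \gamma_y(u)\coloneqq g(x^\star(y)+u,y)-h(y).
\]
The attainable orders depend on this family of functions only.
The inner problem plays no role beyond locating the roots.

\begin{theorem}[Attainable orders]\label{thm:main}
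Let $p\ge2$ be an integer and let $y_0\in Y$.
\begin{enumerate}
\item[(i)] A reparameterization of order $p$ exists if and only if, for every $y\in Y$, there is a local diffeomorphism $\theta_y$ of $\R^{d_x}$ fixing $0$ such that
\begin{equation}\label{eq:equivalence}
 \gamma_y(u)=\gamma_{y_0}(\theta_y(u))+\Ou{p}.
\end{equation}
No regularity of $\theta_y$ in $y$ is required.
\item[(ii)] An exact reparameterization exists if and only if there are such maps $\theta_y(u)$, smooth in $(u,y)$, for which Eq.~\eqref{eq:equivalence} holds with no remainder near $\{0\}\times Y$.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose that $\phi$ has order $p$.
Let $W$ be its residual and put $\omega_y(u)\coloneqq W(x^\star(y)+u,y)$.
By Props.~\ref{prop:residual} and~\ref{prop:identity}, $\gamma_y=K\circ\omega_y+\Ou{p}$ for every $y$.
Hence $\theta_y\coloneqq\omega_{y_0}^{-1}\circ\omega_y$ satisfies Eq.~\eqref{eq:equivalence}.
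It is smooth in $(u,y)$, and there is no remainder if $\phi$ is exact.

Conversely, assume Eq.~\eqref{eq:equivalence}.
In case (i), we first make $\theta_y$ smooth in $y$.
Let $\mathcal G$ be the set of polynomial maps of $\R^{d_x}$ of degree less than $p$ that fix $0$ and have an invertible linear part.
Under composition truncated at degree $p-1$, it is a Lie group, and it acts smoothly on the right on the space of real polynomials of degree less than $p$.
The Taylor polynomial of degree $p-1$ of $\gamma_y$ is smooth in $y$, and by Eq.~\eqref{eq:equivalence} it stays in one orbit.
Lemma~\ref{lem:lift} in the appendix then provides a smooth map $y\mapsto\theta_y\in\mathcal G$ that satisfies Eq.~\eqref{eq:equivalence}.

In both cases, $W(x,y)\coloneqq\theta_y(x-x^\star(y))$ is now a residual.
It satisfies Eq.~\eqref{eq:criterion} with $K=\gamma_{y_0}$, with no remainder in case (ii).
By Props.~\ref{prop:attained} and~\ref{prop:residual}, there is a reparameterization with $\Omega^\phi=\Omega[W]$ near $\Gamma$.
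Prop.~\ref{prop:identity} concludes the proof.
\end{proof}

\paragraph{Super Efficiency and Exactness.}
The criterion is easy to check in the cases of interest.
Part (a) below answers the existence question of \citet{ye}.

\begin{proposition}[Existence]\label{prop:cases}\leavevmode
\begin{enumerate}
\item[(a)] A super-efficient reparameterization exists if and only if $g_1^\star$ vanishes nowhere on $Y$ or everywhere on $Y$.
\item[(b)] If $g_1^\star$ vanishes nowhere, an exact reparameterization exists.
\item[(c)] If $g_1^\star$ vanishes everywhere, every reparameterization is super-efficient. Order $3$ is attainable if and only if the numbers of positive and of negative eigenvalues of $g_{11}^\star(y)$ are constant. If $g_{11}^\star(y)$ is invertible for all $y$, an exact reparameterization exists.
\end{enumerate}
\end{proposition}

The proof is in the appendix.
For (b), the idea is to choose a residual that has $g-h$ as one of its coordinates.

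The hypothesis of (b) holds on a ball around any $y$ with $g_1^\star(y)\ne0$.
If $d_x>d_y$, it also holds on all of $Y$ for the outer function $g+a^\top x$ and almost every $a$, since $g_1^\star(Y)$ has measure zero.
The last statement of (c) covers the case $g=f$.

\begin{remark}[Obstructions occur at every order]
Take $F(x,y)=x$ and $g(x,y)=yx^p$ on $\R\times\R$, with $p\geq1$.
The plain IFT formula has order $p$.
No reparameterization has order $p+1$, because $\gamma_0=0$ and $\gamma_1=u^p$.
An obstruction can also persist on every interval.
Take $F(x,y)=x=(a,b)\in\R^2$ and the family $g=ab(a-b)(a-yb)$ of \citet{whitney}.
Order $5$ would force these quartics to be linearly equivalent.
The cross-ratio of their four zero lines allows this for at most six values of $y$ at a time.
\end{remark}

\paragraph{Exactness on the Whole Space.}
In general, the neighborhood in (b) cannot be the whole space.
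Indeed, if $g$ depends only on $x$ and has a critical point, then every $\Omega^\phi$ is zero or undefined at that point, whatever $\nabla h$ is.
For a nonconstant affine $g$ there is no such point, and the construction becomes global when the inner problem is convex.

\begin{proposition}[Global exactness]\label{prop:global}
Assume that $F=\nabla_1f$, that $F_1$ is positive definite everywhere, and that each $F(\cdot,y)$ is onto. Then
\begin{equation}\label{eq:global}
 Z(x,y)\coloneqq\int_0^1F\bigl(x^\star(y)+tu,\,y\bigr)\frac{\mathrm dt}{t}
\end{equation}
is the inverse of a reparameterization $\phi$, and $\Omega^\phi=g_2+[\partial x^\star]^\top g_1$ on all of $\R^{d_x}\times Y$.
In particular, if $g(x,y)=a^\top x+m(y)$, then $\Omega^\phi(x,y)=\nabla h(y)$ for every $x$ and $y$.
\end{proposition}

The hypotheses hold whenever $f(\cdot,y)$ is strongly convex.
For convex $f$, they are those of \citet[Prop.~11]{ye}.
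The quadratic error obtained there with a point-dependent map thus becomes a zero error with one fixed map.

\subsection{Explicit Reparameterizations}

The exact maps above are built from $x^\star$, so they establish existence but are not algorithms.
We now give charts that use only $F$, $g$ and their derivatives at the current point.

\begin{remark}[Evaluation]\label{rem:evaluation}
The chart $Z$ never has to be inverted.
At the current point, solve $Z_1^\top w=F$, freeze $w$, and set $\hat F\coloneqq F-Z_1^\top w$ as a function of $(x,y)$.
Differentiating $Z_1^\top W=F$ gives $Z_1^\top W_i=\hat F_i$ at that point, for $i=1,2$.
Hence $\Omega^\phi=g_2-\hat F_2^\top\hat F_1^{-\top}g_1$.
Given the derivatives of $Z$, this takes two linear solves.
\end{remark}

\paragraph{Ratio of Gradients.}
When $F$ is a gradient, super efficiency has a closed-form solution.

\begin{proposition}[Closed form]\label{prop:ratio}
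Assume that $F=\nabla_1f$.
Let $M(x,y)$ be a smooth invertible matrix such that $Mg_1$ is a constant vector $c$ near $\Gamma$.
Then $Z=MF$ is a super-efficient chart.
In particular, if no coordinate of $g_1^\star$ vanishes on $Y$, one may take
\begin{equation}\label{eq:ratio}
 z_i=\frac{\partial f/\partial x_i}{\partial g/\partial x_i},\qquad i=1,\dots,d_x .
\end{equation}
\end{proposition}
\begin{proof}
The matrix $Z_1^\star=M^\star F_1^\star$ is invertible.
Since $F_1$ is symmetric, $Z_1^\star\lambda^\star=M^\star g_1^\star=c$, and Prop.~\ref{prop:constant} applies.
Eq.~\eqref{eq:ratio} is the case $M=\diag(g_1)^{-1}$.
\end{proof}

Another choice is $M=I-(g_1-c)c^\top/(c^\top g_1)$, for any unit vector $c$ with $c^\top g_1^\star\ne0$ on $Y$.

\paragraph{Higher Orders.}
Let $F$ be general again, and fix $p\ge2$ and a unit vector $c$.
Let $s\coloneqq F_1^{-1}F$ be the Newton step and let $\tau\coloneqq c^\top s$.
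Starting from $g^{(0)}\coloneqq g$, define
\begin{equation}\label{eq:recX}
 g^{(j)}\coloneqq g^{(j-1)}-\frac1j\,s^\top g_1^{(j-1)},\qquad
 X\coloneqq F_1^{-\top}\sum_{j=1}^{p-1}\frac1j\,g_1^{(j-1)} .
\end{equation}
The functions $g^{(j)}$ are the partial sums of Schr\"oder's expansion of $h$.
Then, starting from $Z^{(0)}\coloneqq x$, define
\begin{equation}\label{eq:recZ}
 Z^{(j)}\coloneqq Z^{(j-1)}-\frac{\tau}{j\,X^\top\tau_1}\bigl(Z_1^{(j-1)}X-c\bigr).
\end{equation}

\begin{proposition}[Any order without the root]\label{prop:recursion}
If $c^\top\lambda^\star(y)\neq0$ for all $y\in Y$, then $Z^{(p-1)}$ is a chart of order $p$.
\end{proposition}

On a small ball around any $y_0$ with $g_1^\star(y_0)\neq0$, one can take for $c$ the direction of $\lambda(\hat x,y_0)$, where $\hat x$ is any point close enough to $x^\star(y_0)$.

\paragraph{Maps Independent of $y$.}
The next statement extends the scalar existence result of \citet[Prop.~8]{ye} to all dimensions and to nonlinear outer functions.

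\begin{proposition}[Reparameterizations $\phi(z)$]\label{prop:independent}
Let $g_1^\star(y_0)\ne0$.
There is a reparameterization that is independent of $y$ and super-efficient on a ball around $y_0$ if and only if $\lambda^\star=X\circ x^\star$ near $y_0$ for some smooth vector field $X$ defined near $x^\star(y_0)$.
This holds whenever $F_2^\star(y_0)$ is injective.
\end{proposition}
\begin{proof}
If $Z_1^\star\lambda^\star$ is a constant $c$, take $X=Z_1^{-1}c$.
Conversely, $X$ does not vanish at $x^\star(y_0)$.
The straightening theorem \citep[Ch.~9]{lee} gives a local diffeomorphism $Z$ for which $Z_1X$ is constant.
Extend it by the cutoff of Lemma~\ref{lem:extension}, taken at $y=y_0$, and apply Prop.~\ref{prop:constant} on a small ball.
If $F_2^\star(y_0)$ is injective, then $x^\star$ is an immersion at $y_0$ and has a smooth local left inverse $\pi$.
One can then take $X=\lambda^\star\circ\pi$.
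\end{proof}

\section{Comparison with Preconditioning}\label{sec:comparison}

\citet{ye} consider two further classes of formulas.
A smooth invertible matrix $P(x,y)$ gives the preconditioned formula $\Omega^P(x,y)\coloneqq\Omega(x-P^{-1}F,y)$.
A smooth family of reparameterizations $\psi_{x,\bar y}$ gives the localized formula $\Omega^\psi_{\mathrm{loc}}(x,y)\coloneqq\Omega^{\psi_{x,y}}(x,y)$.
Their comparison favors the first class.
The next proposition shows where an advantage in accuracy can actually occur.

\begin{proposition}[Range of localized reparameterizations]\label{prop:universal}\leavevmode
\begin{enumerate}
\item[(a)] Assume that $g_1^\star$ vanishes nowhere. Then every smooth consistent formula, and in particular every $\Omega^P$, coincides near $\Gamma$ with $\Omega^\psi_{\mathrm{loc}}$ for a family $\psi$ that is affine in $z$.
\item[(b)] If $g_1^\star(y)=0$, then every reparameterized formula, localized or not, has $C_y=\opnorm{\partial g_1^\star(y)}$.
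\end{enumerate}
\end{proposition}

Part (b) can also be read from Props.~6 and~9 of \citet{ye}.
The Newton preconditioner $P=F_1$ always has $C_y=0$.
It therefore has a smaller constant at $y$ than all reparameterizations precisely when $g_1^\star(y)=0$ and $\partial g_1^\star(y)\ne0$.

\paragraph{Cost.}
These statements concern accuracy.
By Remark~\ref{rem:evaluation}, the chart~\eqref{eq:ratio} needs two linear solves, as does Newton preconditioning, but it also needs third derivatives of $f$ and $g$.
The number of derivatives in Prop.~\ref{prop:recursion} grows with $p$.
Since $k$ Newton steps followed by the IFT formula have order $2^k$, we do not claim a gain in running time over Newton's method.

\section{Worked Examples}\label{sec:examples}

We treat analytically the two problems that \citet{ye} study numerically:
\[
 f(x,y)=L(A_{\mathrm{tr}}x,b_{\mathrm{tr}})+\frac12\sum_{i=1}^{d_x}e^{y_i}x_i^2,\qquad
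 g(x)=L(A_{\mathrm{val}}x,b_{\mathrm{val}}),\qquad Y=\R^{d_x}.
\]
The loss $L$ is smooth and convex, so $g_1^\star(y)=0$ means that $x^\star(y)$ minimizes the validation loss over all weights.
If no hyperparameter achieves this, Prop.~\ref{prop:cases} gives an exact reparameterization on all of $Y$.
Moreover, $F_2=\diag(e^{y_i}x_i)$.
Prop.~\ref{prop:independent} thus applies wherever $g_1^\star(y)\ne0$ and no weight $x_i^\star(y)$ is zero.

\subsection{Ridge Regression}

Let $L(v,b)=\norm{v-b}^2$.
This is the problem on which the Newton-like map of \citet[Fig.~1(b)]{ye} is not super-efficient.
Here $F=Hu$ with $H=2A_{\mathrm{tr}}^\top A_{\mathrm{tr}}+\diag(e^{y_i})$.
With $N\coloneqq H^{-1}A_{\mathrm{val}}^\top A_{\mathrm{val}}$, we have
\[
 g-h=(g_1^\star)^\top u+\norm{A_{\mathrm{val}}u}^2=(\lambda^\star+Nu)^\top F .
\]
Let $c$ be a unit vector with $c^\top\lambda^\star(y_0)\ne0$, and put
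\[
 \phi(z,y)\coloneqq x^\star+e^{tN}(z-tc)+\int_0^te^{rN}\lambda^\star\dd r,\qquad t\coloneqq c^\top z .
\]
The matrix $\phi_1(0,y)=I+(\lambda^\star-c)c^\top$ has determinant $c^\top\lambda^\star$, so the local inverse of $\phi$ is a chart for $y$ near $y_0$.
Differentiating in the direction $c$ gives $\phi_1c=\lambda^\star+N(\phi-x^\star)$.
Hence $c^\top W=(\phi_1c)^\top F=g-h$, and $\phi$ is exact by Prop.~\ref{prop:identity}.

\subsection{Logistic Regression}

Let $L(v,b)=\sum_i\log(1+e^{-b_iv_i})$.
Suppose that some direction $v$ classifies every validation point with a positive margin.
Then $v^\top g_1<0$ everywhere, so an exact reparameterization exists on all of $Y$, whatever the training data.
For arbitrary data, Eq.~\eqref{eq:ratio} is super-efficient on any ball of hyperparameters where the validation gradient at the root has no zero coordinate.

\section*{Conclusion}

Near the roots, reparameterizing the inner problem is the same as replacing $F$ by an arbitrary residual.
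This reduces the search for efficient changes of variable to a question about the local shape of the outer function, which Thm.~\ref{thm:main} answers at every order.
Away from critical points of the outer function, the error can be removed entirely, and every finite order is reached by a chart that does not involve the root.
We have not bounded the size of the neighborhood on which exactness holds for a nonlinear outer function.
We have also not studied how the explicit charts behave when their linear systems are solved approximately.

\begin{thebibliography}{99}
\bibitem[Ablin et~al.(2020)]{ablin} P.~Ablin, G.~Peyr\'e, and T.~Moreau. Super-efficiency of automatic differentiation for functions defined as a minimum. In \emph{ICML}, 2020.
\bibitem[Arnold et~al.(1985)]{arnold} V.~I. Arnold, S.~M. Gusein-Zade, and A.~N. Varchenko. \emph{Singularities of Differentiable Maps, Volume I}. Birkh\"auser, 1985.
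\bibitem[Bai et~al.(2019)]{bai} S.~Bai, J.~Z. Kolter, and V.~Koltun. Deep equilibrium models. In \emph{NeurIPS}, 2019.
\bibitem[Blondel et~al.(2022)]{blondel} M.~Blondel, Q.~Berthet, M.~Cuturi, R.~Frostig, S.~Hoyer, F.~Llinares-L\'opez, F.~Pedregosa, and J.-P. Vert. Efficient and modular implicit differentiation. In \emph{NeurIPS}, 2022.
\bibitem[Bolte et~al.(2023)]{bolte} J.~Bolte, E.~Pauwels, and S.~Vaiter. One-step differentiation of iterative algorithms. arXiv:2305.13768, 2023.
\bibitem[Dong et~al.(2025)]{dong} Y.~Dong, J.~Yang, W.~Yao, and J.~Zhang. Efficient curvature-aware hypergradient approximation for bilevel optimization. In \emph{ICML}, 2025. arXiv:2505.02101.
\bibitem[Ehrhardt and Roberts(2023)]{ehrhardt} M.~J. Ehrhardt and L.~Roberts. Analyzing inexact hypergradients for bilevel learning. arXiv:2301.04764, 2023.
\bibitem[El~Khoury et~al.(2026)]{elkhoury} F.~El~Khoury, H.~Zenati, N.~Kallus, M.~Arbel, and A.~Bibaut. Parametric rates for nonparametric conditional-moment bilevel optimization. arXiv:2605.21341, 2026.
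\bibitem[Franceschi et~al.(2018)]{franceschi} L.~Franceschi, P.~Frasconi, S.~Salzo, R.~Grazzi, and M.~Pontil. Bilevel programming for hyperparameter optimization and meta-learning. In \emph{ICML}, 2018.
\bibitem[Ghadimi and Wang(2018)]{ghadimi} S.~Ghadimi and M.~Wang. Approximation methods for bilevel programming. arXiv:1802.02246, 2018.
\bibitem[Kol\'a\v{r} et~al.(1993)]{kms} I.~Kol\'a\v{r}, P.~W. Michor, and J.~Slov\'ak. \emph{Natural Operations in Differential Geometry}. Springer, 1993.
\bibitem[Lee(2013)]{lee} J.~M. Lee. \emph{Introduction to Smooth Manifolds}. Springer, second edition, 2013.
\bibitem[Palais(1963)]{palais} R.~S. Palais. Morse theory on Hilbert manifolds. \emph{Topology}, 2:299--340, 1963.
\bibitem[Pedregosa(2016)]{pedregosa} F.~Pedregosa. Hyperparameter optimization with approximate gradient. In \emph{ICML}, 2016.
\bibitem[Pierce and Giles(2000)]{pierce} N.~A. Pierce and M.~B. Giles. Adjoint recovery of superconvergent functionals from PDE approximations. \emph{SIAM Review}, 42(2):247--264, 2000.
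\bibitem[Schr\"oder(1870)]{schroder} E.~Schr\"oder. Ueber unendlich viele Algorithmen zur Aufl\"osung der Gleichungen. \emph{Mathematische Annalen}, 2:317--365, 1870.
\bibitem[Whitney(1965)]{whitney} H.~Whitney. Local properties of analytic varieties. In \emph{Differential and Combinatorial Topology}. Princeton University Press, 1965.
\bibitem[Ye et~al.(2024)]{ye} Z.~Ye, G.~Peyr\'e, D.~Cremers, and P.~Ablin. Enhancing hypergradients estimation: A study of preconditioning and reparameterization. In \emph{AISTATS}, PMLR 238:955--963, 2024. arXiv:2402.16748.
\end{thebibliography}

\appendix
\section*{Appendix}
\section{Two Standard Lemmas}

\begin{lemma}[Extension]\label{lem:extension}
Every chart $Z$ agrees near $\Gamma$ with a smooth map $\hat Z:\R^{d_x}\times Y\to\R^{d_x}$ such that each $\hat Z(\cdot,y)$ is a diffeomorphism. The inverse is smooth in $(z,y)$.
\end{lemma}
\begin{proof}
Write $Z(x^\star(y)+u,y)=Z^\star(y)+Z_1^\star(y)[u+\nu(u,y)]$, so that $\nu(0,y)=0$ and $\nu_1(0,y)=0$.
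Let $\beta:\R^{d_x}\to[0,1]$ be smooth, equal to $1$ near $0$, and supported in the open unit ball.
Put $\kappa\coloneqq1+\sup\norm{\nabla\beta}$.

Call $r>0$ admissible at $y$ if $\nu(\cdot,y)$ is defined and satisfies $\opnorm{\nu_1}\le1/(2\kappa)$ on the closed ball of radius $r$.
Each point of $Y$ has a neighborhood with a common admissible radius, and the admissible radii at a given $y$ form an interval.
A partition of unity therefore gives a smooth function $r(y)$ that is admissible at every $y$.

The map $\hat\nu\coloneqq\beta(u/r(y))\,\nu$, extended by zero, is smooth and equals $\nu$ near $\{0\}\times Y$.
On the ball of radius $r$ we have $\norm{\nu}\le r/(2\kappa)$, so $\opnorm{\hat\nu_1}\le1/2$ everywhere.
By the contraction principle, $u\mapsto u+\hat\nu(u,y)$ is bijective.
By the inverse function theorem, its inverse is smooth in both variables.
Replacing $\nu$ by $\hat\nu$ defines $\hat Z$.
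\end{proof}

The next lemma uses two textbook facts \citep{kms,lee}.
First, let a second countable Lie group $\mathcal G$ act smoothly on a manifold, and let $\mathcal M$ be the orbit of a point $v$.
Then $\mathcal M$ is a second countable immersed submanifold, and $\theta\mapsto v\cdot\theta$ is a smooth principal bundle $\mathcal G\to\mathcal M$ whose structure group is the stabilizer of $v$.
Second, a smooth principal bundle over a convex open set has a smooth section, obtained by parallel transport along the segments issued from one point.

\begin{lemma}[Smooth lifting]\label{lem:lift}
Let $\mathcal G$ act smoothly on the right on a finite-dimensional vector space $V$.
Let $\sigma:Y\to V$ be smooth, with values in the orbit $\mathcal M$ of $v$.
Then there is a smooth map $\theta:Y\to\mathcal G$ with $\sigma(y)=v\cdot\theta(y)$.
\end{lemma}
\begin{proof}
We first check that $\sigma$ is smooth as a map into $\mathcal M$.
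Fix $y'\in Y$ and put $v'\coloneqq\sigma(y')$.
Let $\mathfrak m$ be a complement, in the Lie algebra of $\mathcal G$, of the Lie algebra of the stabilizer of $v'$.
Let $\mathcal N$ be a complement of $T_{v'}\mathcal M$ in $V$.
The map $(\xi,n)\mapsto(v'+n)\cdot\exp\xi$ from $\mathfrak m\times\mathcal N$ to $V$ is a local diffeomorphism at $0$.
On a small ball around $y'$, we can thus write $\sigma(y)=(v'+n(y))\cdot\exp\xi(y)$, with $\xi$ and $n$ smooth and zero at $y'$.

For small $n$, the vector fields generated by $\mathfrak m$ span a complement of $\mathcal N$ at $v'+n$.
Near $v'$, the orbit therefore meets $v'+\mathcal N$ transversally and in complementary dimension, hence in a countable set.
The continuous map $v'+n(y)$ takes its values in this set, so it is constant.
Thus $\sigma(y)=v'\cdot\exp\xi(y)$, which is smooth into $\mathcal M$.

The pullback by $\sigma$ of the bundle $\mathcal G\to\mathcal M$ has a smooth section over $Y$. This section is the required map $\theta$.
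\end{proof}

\section{Remaining Proofs of Propositions}

\begin{proof}[Proof of Prop.~\ref{prop:cases}]
(a) For $p=2$, Eq.~\eqref{eq:equivalence} says that $g_1^\star(y)=A^\top g_1^\star(y_0)$ for some invertible matrix $A$.
This holds if and only if the two vectors are both zero or both nonzero.

(b) Fix a unit vector $c$.
Lemma~\ref{lem:lift}, applied to the action $v\cdot A=A^\top v$ of the invertible matrices, gives a smooth invertible $A(y)$ with $A(y)^\top c=g_1^\star(y)$. Put
\[
 W(x,y)\coloneqq A(y)u+\bigl(\gamma_y(u)-g_1^\star(y)^\top u\bigr)c .
\]
Then $W^\star=0$ and $W_1^\star=A$, so $W$ is a residual. Moreover, $c^\top W=g-h$.
The formula $\Omega[W]$ is exact by Prop.~\ref{prop:identity}, and it comes from a reparameterization by Props.~\ref{prop:attained} and~\ref{prop:residual}.

(c) Since $\lambda^\star=0$, the first claim follows from Prop.~\ref{prop:constant}.
Put $H_0(y)\coloneqq g_{11}^\star(y)$.
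For $p=3$, Eq.~\eqref{eq:equivalence} says that $H_0(y)=A^\top H_0(y_0)A$ for some invertible $A$.
Sylvester's law of inertia gives the second claim.

Suppose now that $H_0(y)$ is always invertible.
Its inertia is constant because $Y$ is connected, and Lemma~\ref{lem:lift} lets us choose $A(y)$ smoothly.
By Taylor's formula,
\[
 \gamma_y(u)=\tfrac12u^\top H(u,y)u,\qquad H(u,y)\coloneqq2\int_0^1(1-t)\,g_{11}(x^\star(y)+tu,y)\dd t .
\]
The matrix $M\coloneqq H_0^{-1}H$ equals $I$ at $u=0$.
Where $\opnorm{M-I}<1$, let $T$ be its square root given by the binomial series.
Since $M^\top H_0=H_0M$, we also have $T^\top H_0=H_0T$, and so $T^\top H_0T=H_0T^2=H$.
The residual $W\coloneqq A(y)T(u,y)u$ thus satisfies $g-h=\frac12W^\top H_0(y_0)W$.
We conclude as in (b).
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:global}]
The map $Z$ is smooth for the same reason as $\bar E$ in Eq.~\eqref{eq:solution}.
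Its Jacobian
\[
 Z_1=\int_0^1F_1(x^\star+tu,y)\dd t
\]
is symmetric positive definite, so $Z(\cdot,y)$ is an injective local diffeomorphism.

We show that it is onto. Fix $y$ and omit it.
Since $f$ is convex and $F$ is onto, $f(x)-v^\top x$ attains its minimum for every $v$.
Taking for $v$ the multiples $\pm R$ of the basis vectors gives $f(x)\ge R\norm{x}_\infty-C_R$ for every $R>0$.
Hence $f(x)/\norm{x}\to\infty$ as $\norm{x}\to\infty$.
By convexity, $u^\top F(x^\star+tu)\ge0$ for $t\ge0$, so
\[
 u^\top Z(x)\ge\int_0^1u^\top F(x^\star+tu)\dd t=f(x)-f(x^\star).
\]
It follows that $\norm{Z(x)}\to\infty$ as $\norm{x}\to\infty$.
The image of $Z$ is then closed as well as open, so it is $\R^{d_x}$.

Finally, $Z_1^\top u=Z_1u=F$, so the residual is $W=u=x-x^\star(y)$ everywhere.
Thus $W_1=I$ and $W_2=-\partial x^\star$, and Prop.~\ref{prop:residual} gives the formula for $\Omega^\phi$.
For $g=a^\top x+m(y)$, it reads $\nabla m+[\partial x^\star]^\top a=\nabla h$.
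\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:recursion}]
\emph{The field $X$.}
We claim that $g^{(j)}-h=\Ou{j+1}$, which is clear for $j=0$.
Assume that $v\coloneqq g^{(j-1)}-h=\Ou{j}$.
We have $s=u+\Ou{2}$.
Euler's identity for the homogeneous part of degree $j$ of $v$ then gives $s^\top v_1=jv+\Ou{j+1}$.
Since $g^{(j)}-h=v-\frac1js^\top v_1$, the claim follows.

In particular, $g_1^{(j)}$ vanishes on $\Gamma$ for $j\ge1$, so $X^\star=\lambda^\star$.
Summing the increments in Eq.~\eqref{eq:recX} gives
\begin{equation}\label{eq:XF}
 X^\top F=\sum_{j=1}^{p-1}\frac1j\,s^\top g_1^{(j-1)}=g-g^{(p-1)}=g-h+\Ou{p}.
\end{equation}

\emph{The chart.}
On $\Gamma$ we have $\tau=0$ and $\tau_1=c$, so $X^\top\tau_1=c^\top\lambda^\star\neq0$.
The recursion~\eqref{eq:recZ} is therefore well defined near $\Gamma$.
We claim that
\begin{equation}\label{eq:ZX}
 Z_1^{(j)}X-c=\tau^jR^{(j)}\quad\text{with $R^{(j)}$ smooth.}
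\end{equation}
For $j=0$, take $R^{(0)}=X-c$.
If the claim holds for $j-1$, then $Z^{(j)}=Z^{(j-1)}-\tau^jU$ with $U\coloneqq R^{(j-1)}/(jX^\top\tau_1)$. Hence
\[
 Z_1^{(j)}X-c=\tau^{j-1}R^{(j-1)}-j\tau^{j-1}(X^\top\tau_1)U-\tau^jU_1X=-\tau^jU_1X,
\]
which proves Eq.~\eqref{eq:ZX}.
For $j\ge2$, the increment $\tau^jU$ is $\Ou{2}$.
The map $Z\coloneqq Z^{(p-1)}$ thus has the same Jacobian on $\Gamma$ as $Z^{(1)}$:
\[
 Z_1^\star=I-\frac{(\lambda^\star-c)c^\top}{c^\top\lambda^\star},\qquad \det Z_1^\star=\frac1{c^\top\lambda^\star}\ne0 .
\]
So $Z$ is a chart.

\emph{The order.}
Let $W=Z_1^{-\top}F$.
Both $\tau$ and $W$ are $\mathcal O(\norm{u})$, so Eq.~\eqref{eq:ZX} with $j=p-1$ gives
\[
 X^\top F=(Z_1X)^\top W=c^\top W+\Ou{p}.
\]
With Eq.~\eqref{eq:XF}, this is Eq.~\eqref{eq:criterion} for $K(w)=c^\top w$.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:universal}]
(a) Let $\tilde\Omega$ be smooth and consistent.
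Near $\Gamma$ we have $\Omega-\tilde\Omega=Ju$ and $F=\bar Hu$, where
\[
 J\coloneqq\int_0^1(\Omega-\tilde\Omega)_1(x^\star+tu,y)\dd t,\qquad
 \bar H\coloneqq\int_0^1F_1(x^\star+tu,y)\dd t .
\]
The matrix $\bar H$ is invertible near $\Gamma$, so $\tilde\Omega=\Omega-B^\top F$ with $B^\top\coloneqq J\bar H^{-1}$ smooth.
For $\tilde\Omega=\Omega^P$, one may instead take $B^\top=\bigl[\int_0^1\Omega_1(x-tP^{-1}F,y)\dd t\bigr]P^{-1}$, which does not involve $x^\star$.

Near $\Gamma$ we also have $\lambda\ne0$.
With $B$ and $\lambda$ evaluated at $(x,\bar y)$, define
\[
 \psi_{x,\bar y}(z,y)\coloneqq x+R(y)z,\qquad
 R(y)\coloneqq\exp\Bigl(\frac{B\,(y-\bar y)\,\lambda^\top}{\norm{\lambda}^2}\Bigr).
\]
This is a reparameterization, since a matrix exponential is invertible.
It gives $\tilde F(z,y)=R(y)^\top F(x+R(y)z,y)$, and the evaluation point is $(z,y)=(0,\bar y)$.
At that point,
\[
 \tilde g_1=g_1,\qquad\tilde g_2=g_2,\qquad\tilde F_1=F_1,\qquad
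 \tilde F_2=F_2+\frac{\lambda F^\top B}{\norm{\lambda}^2}.
\]
Hence $\Omega^\psi_{\mathrm{loc}}=g_2-\tilde F_2^\top\lambda=\Omega-B^\top F=\tilde\Omega$.

(b) By Prop.~\ref{prop:residual}, a fixed or localized formula has the form $g_2+\Psi g_1$, where $\Psi=-W_2^\top W_1^{-\top}$ is smooth near $\Gamma$.
In the localized case, $W$ is the residual of $\psi_{x,y}$.
Differentiating $W(x^\star(y),y)=0$ for each fixed residual shows that $\Psi^\star=[\partial x^\star]^\top$.
Where $g_1^\star(y)=0$, the derivative of $\Psi$ does not contribute.
The Jacobian of the formula in $x$ at the root is then $(g_2)_1^\star+[\partial x^\star]^\top g_{11}^\star=[\partial g_1^\star(y)]^\top$.
\end{proof}

\end{document}
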